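# Embedding Nilpotent Groups in Exactly their Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume growth of a metric space gives a lower bound on the dimension of any low distortion embedding. Abraham, Bartal and Neiman matched the doubling dimension up to a constant factor, with polylogarithmic distortion, and asked what is possible for the Heisenberg group in constant dimension. We show that for groups, and for vertex-transitive graphs, of polynomial growth no dimension has to be wasted. For every such graph of growth degree $Q$, the $n$-point balls embed into $\mathbb R^Q$ with distortion polylogarithmic in $n$, whereas $\mathbb R^{Q-1}$ requires polynomial distortion. In $\mathbb R^{Q+1}$ we obtain distortion $O(\sqrt{\log n})$. This matches the known lower bound for Hilbert space unless the graph is quasi-isometric to $\mathbb Z^Q$. Constants and exponents depend on the graph. For the Heisenberg group the two dimensions are $4$ and $5$. We also prove that, for all sufficiently small $\varepsilon$, the $(1-\varepsilon)$-snowflake of a non-abelian Carnot group of Hausdorff dimension $Q$ embeds into $\mathbb R^{Q+1}$ with distortion $O(1/\sqrt\varepsilon)$. Both this dimension and this order of distortion are optimal.

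## 1 Introduction

An embedding of a metric space into a normed space is judged by its *distortion* and by the *dimension* of its target. By the theorems of Bourgain [5] and of Johnson and Lindenstrauss [11], both can be $O(\log n)$ for every $n$-point space. One expects a much smaller dimension when the space has a simple geometry.

The basic obstruction is volume. If a space contains $\Omega(R^Q)$ points with pairwise distances in $[1,R]$, then any embedding into $\mathbb R^D$ has distortion $\Omega(R^{Q/D-1})$. The growth exponent $Q$ is therefore a natural *intrinsic dimension*. This paper asks whether it can be attained exactly.

Assouad [2] proved that the snowflake $(X,d^{1-\varepsilon})$ of a doubling space embeds into some Euclidean space with bounded distortion. Semmes [21] observed that the Heisenberg group $\mathbb H$ rules out $\varepsilon=0$. Abraham, Bartal and Neiman [1] embedded every $n$-point space of doubling dimension $k$ into dimension $O(k/\theta)$ with distortion $O(\log^{1+\theta}n)$. They asked for the best distortion in dimension $O(k)$, and singled out the Heisenberg group in constant dimension. Naor and Neiman [16] proved the analogous theorem for snowflakes, with a dimension independent of $\varepsilon$.

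Balls of radius $R$ in the discrete Heisenberg group require distortion $\Omega(\sqrt{\log R})$ even in Hilbert space, by a theorem of Austin, Naor and Tessera [3]. Ryoo [20] extended this bound to nets in non-abelian simply connected nilpotent Lie groups, and to groups of polynomial growth that are not virtually abelian. Tao [22] matched the bound for $\mathbb H$ in a large constant dimension, using a Nash–Moser iteration, and Ryoo [19] did the same for all Carnot groups. For snowflakes of Euclidean space in dimensions close to the volume bound, see [6, 17].

For $\mathbb H$ the volume bound is $Q=4$, and none of these embeddings comes close to it. General position is of little help here. The group is a three-dimensional manifold, so its image in $\mathbb R^5$ has codimension two, and its image in $\mathbb R^4$ is a hypersurface that must nearly fill space. Some loss in dimension four is unavoidable even for much weaker maps: the discrete Heisenberg group has no injective Lipschitz map into $\mathbb Z^4$ (see [10] for a stronger statement). We show that the loss is only polylogarithmic, and that five dimensions are as good as infinitely many.

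### 1.1 Our results

A map $f$ from $(X,d)$ into $\mathbb R^D$ has *distortion* at most $\alpha$ if, after scaling, $d(x,y)\le |f(x)-f(y)|\le\alpha\, d(x,y)$ for all $x,y$. A set is *$1$-separated* if its nonzero distances are at least $1$.

Let $G$ be a simply connected nilpotent Lie group with a left-invariant Riemannian metric $d$. Let $Q$ be its growth degree, so that large balls have volume $\Theta(R^Q)$. All constants may depend on $(G,d)$. Our main theorem reaches the volume bound.

**Theorem 1.1.** *There is a constant $C$ such that, for every $R\ge3$, every $1$-separated set $X\subseteq G$ of diameter at most $R$ embeds into $\mathbb R^Q$ with distortion $O(\log^C R)$.*

One additional dimension gives the optimal distortion.

**Theorem 1.2.** *If $G$ is not abelian, there is $\varepsilon_0>0$ such that for every $0<\varepsilon\le\varepsilon_0$ and every $1$-separated $X\subseteq G$, the space $(X,d^{1-\varepsilon})$ embeds into $\mathbb R^{Q+1}$ with distortion $O(1/\sqrt\varepsilon)$. If $G$ is moreover a Carnot group, the same holds for all of $G$ with its Carnot–Carathéodory metric.*

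The dimension in Theorem 1.2 cannot be lowered, since the snowflake has growth exponent $Q/(1-\varepsilon)>Q$. The distortion cannot be lowered in any dimension, by [3, 20] with $R=e^{1/\varepsilon}$.

The proofs fold the group repeatedly, in the spirit of the corrugations of Nash [18] and Kuiper [13]. The new ingredient is a fold that is almost isometric, uses almost all of the available volume, and can be carried out consistently over the whole group. The proofs use the group structure, and we make no claim about general doubling spaces.

### 1.2 Applications

**Corollary 1.3.** *Let $\Gamma$ be an infinite, connected, locally finite, vertex-transitive graph of polynomial growth, of degree $Q$. With constants depending on $\Gamma$, the least distortion of an $n$-point ball of $\Gamma$ in $\mathbb R^D$ is*

- *$\Omega(n^{1/D-1/Q})$ if $D<Q$;*
- *at most $\log^{O(1)}n$ if $D=Q$;*
- *$O(\sqrt{\log n})$ if $D>Q$.*

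Thus the growth degree is exactly the least dimension that allows polylogarithmic distortion. Unless $\Gamma$ is quasi-isometric to $\mathbb Z^Q$, the last bound is tight by [20].

For the Heisenberg question of [1], the distortion is polynomial for $D\le3$, polylogarithmic for $D=4$, and $\Theta(\sqrt{\log n})$ for every $D\ge5$.

### 1.3 Preliminaries

Let $\mathfrak g$ be the Lie algebra of $G$, let $m=\dim G$, and let $1_G$ be the identity. The map $\exp:\mathfrak g\to G$ is a diffeomorphism. Choose an orthonormal basis $E_1,\dots,E_m$ and weights $\omega_1\le\dots\le\omega_m$ so that the $j$-th term of the lower central series is spanned by the $E_k$ with $\omega_k\ge j$. Then $[E_j,E_l]$ involves only those $E_k$ with $\omega_k\ge\omega_j+\omega_l$. Elements of $\mathfrak g$ act on functions as left-invariant vector fields.

By [4, 9], $Q=\sum_k\omega_k$, and
$$1+d\Big(1_G,\exp\sum_k t_kE_k\Big)=\Theta\Big(1+\max_k|t_k|^{1/\omega_k}\Big).\tag{1}$$
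An abelian $G$ is isometric to $\mathbb R^Q$. We therefore assume that $G$ is not abelian, and put
$$p=Q-m=\sum_k(\omega_k-1)\ge1 .$$

A graph $\Gamma$ as in Corollary 1.3 is quasi-isometric to a simply connected nilpotent Lie group of growth degree $Q$ [8, 23, 15]. Only boundedly many vertices are mapped into any ball of radius $3$. We can therefore move the images one by one, each by at most $1$, until they are uniformly separated. The resulting map is bi-Lipschitz. After scaling $d$, Corollary 1.3 follows from the volume bound, Theorem 1.1, and Theorem 1.2 with $\varepsilon=\min\{\varepsilon_0,1/\log R\}$.

## 2 Embedding into Dimension $Q$

In this section we prove Theorem 1.1.

### 2.1 Proof Overview

**Almost flat metrics.** At scale $r$ we give $E_k$ the length $\mu r^{1-\omega_k}$, where $\mu$ is large. On balls of radius about $r$ this metric is nearly Euclidean, as in Gromov's almost flat manifolds [7]. We thicken the group by the cube $[-r,r]^p$. The thickened space has dimension $Q$, and the volume lying over a given subset of $G$ does not depend on $r$.

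**Folding.** When $r$ decreases, the thickened space becomes longer and thinner. We pack it into the previous one by rolling thin strips into double spirals inside wide strips. The spirals cannot be placed periodically, because the hyperplanes orthogonal to a folded direction need not be tangent to hypersurfaces. We place them periodically in local patches, and unwind them where one patch gives way to another. These transitions occupy a small fraction of *every* line.

**The embedding.** We compose $O(\log R)$ folds. Each is an infinitesimal isometry up to a factor $1+O(1/\log R)$, which gives the upper bound.

**The lower bound.** Each fold leaves a margin along the boundary of its target. An injective map that is nearly an infinitesimal isometry must keep distant points apart by about the width of this margin.

### 2.2 A Folding Lemma for Almost Flat Metrics

**Definition 2.1.** *For $\lambda\in(0,\infty)^m$, let $d_\lambda$ be the left-invariant metric in which the vectors $E_k/\lambda_k$ are orthonormal. We call $\lambda$* $\delta$-flat *if $|[Y,Y']|\le\delta|Y||Y'|$ in this metric for all $Y,Y'\in\mathfrak g$.*

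Products with intervals carry the Riemannian product metric. A differential $D\Psi$ is written as a matrix in the left-invariant orthonormal frames of its source and target.

**Claim 2.2.** *(i) Let $\lambda$ be $\delta$-flat, and let $\delta\rho$ be at most a small constant. For $|Y|,|Y'|\le\rho$, both $\mathrm{Ad}(\exp Y)$ and $D\exp(Y)$ equal $I+O(\delta\rho)$, and $\log(\exp Y\exp Y')=Y+Y'+O(\delta\rho^2)$. On the ball $B(1_G,\rho)$, the map $\log$ changes distances by a factor of at most $2$.*

*(ii) If $r\ge1$ and each $\lambda_k$ is within a factor $\Lambda$ of $\mu r^{1-\omega_k}$, then $\lambda/r$ is $O(\Lambda^3/\mu)$-flat.*

*Proof.* The first estimates follow from the series $e^{\mathrm{ad}Y}$ and $(1-e^{-\mathrm{ad}Y})/\mathrm{ad}Y$, and from the Campbell–Hausdorff formula. Hence $\exp$ nearly preserves the lengths of paths in the Euclidean ball of radius $10\rho$. The image of that ball contains $B(1_G,3\rho)$, and so it contains every shortest path between points of $B(1_G,\rho)$. This proves (i).

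For (ii), each nonzero structure constant in the new orthonormal basis is
$$O\big(r\lambda_k/(\lambda_j\lambda_l)\big)=O\big(\Lambda^3\mu^{-1}r^{\omega_j+\omega_l-\omega_k}\big),$$
and the exponent of $r$ is at most $0$. ∎

Fix $\lambda$ and an index $k$. Let $Z=E_k/\lambda_k$, and let $\lambda'$ be obtained by multiplying $\lambda_k$ by a number $A$. A *fold* with parameters $(\eta,w,A)$ is a smooth injective map
$$\Psi:(G,d_{\lambda'})\times[-w,w]\to(G,d_\lambda)\times[-1+\eta,1-\eta]$$
of the form
$$\Psi(g,u)=\big(g\exp(\alpha(g,u)Z),\ \beta(g,u)\big),\qquad |\alpha|\le2/\eta .$$

**Lemma 2.3. (Folding Lemma)** *There are constants $\eta_0,C_0$ such that the following hold for every $\delta$-flat $\lambda$ and every $k$.*

*(a) If $\eta\le\eta_0$, $w=\eta^{10}$ and $\delta\le w^{C_0}$, there is a fold with $A=1/w$ whose differential is everywhere within $O(\eta)$ of an orthogonal matrix.*

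*(b) Let $\eta=\eta_0$, fix $w\le\eta_0^{10}$, and put $\kappa=C_0w^{-1/(2p)}$. For all sufficiently small $\delta$ there is a fold with $A=1/(4w)$, and a smooth family of rotations $W(g)$ of the plane of $Z$ and $\partial_u$, such that*
$$D\Psi(g,u)=W(g)+O(\kappa|u|)+o(1).$$
*Here $o(1)$ tends to zero uniformly as $\delta\to0$. The map $W$ is $O(\kappa)$-Lipschitz for $d_{\lambda'}$. The first and second derivatives of $\alpha,\beta,W$ are bounded in terms of $w$ and $G$ alone.*

Part (a) uses nearly all of the volume. Part (b) gives up a constant factor in order to be asymptotically isometric along $u=0$, and is used in Section 3. We prove the lemma in Section 2.5.

**Claim 2.4.** *Let $M$ be the product of $(G,d_{\lambda'})$ with a closed cube in $\mathbb R^j$. Let $H:M\to(G,d_\lambda)\times\mathbb R^j$ be smooth and injective, with all singular values of $DH$ at least $1/2$. If $x$ has distance at least $a$ from $\partial M$, then for all $y\in M$,*
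$$\mathrm{dist}(H(x),H(y))\ge\tfrac12\min\{a,\mathrm{dist}(x,y)\}.$$

*Proof.* Let $B$ be the open ball about $x$ of radius $\rho=\min\{a,\mathrm{dist}(x,y)\}$. The set $H(B)$ is open and does not contain $H(y)$. By compactness its boundary lies in $H(\partial B)$. Follow any path from $H(x)$ to $H(y)$ until it first leaves $H(B)$. This part pulls back to a path from $x$ to $\partial B$, so its length is at least $\rho/2$. ∎

### 2.3 The Embedding

Translate $X$ so that it contains $1_G$. Set
$$\eta=\frac1{C_2\log R},\qquad w=\eta^{10},\qquad A=1/w,\qquad \mu=A^{C_1},$$
where $C_1$ and then $C_2$ are sufficiently large constants. Let $I$ be the least integer with $A^I\ge\mu R$, so that $I\le C_1+1+\log R$. For $0\le i\le I$ put
$$r_i=A^{I-i},\qquad\lambda^{(i)}_k=\mu r_i^{1-\omega_k},\qquad d_i=d_{\lambda^{(i)}},\qquad M_i=(G,d_i)\times[-r_i,r_i]^p .$$
Then $d_0\le d_1\le\dots\le d_I=\mu d$.

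Assign $\omega_k-1$ of the $p$ cube coordinates to the direction $E_k$. Starting from $M_i$, apply Lemma 2.3(a) once for each cube coordinate, in its assigned direction and with $r_i$ as the unit of length. The source of each fold is the target of the next, and the other cube coordinates are left unchanged. By Claim 2.2(ii), all the metrics that occur are flat enough when $C_1$ is large.

These folds multiply $\lambda_k$ by $A^{\omega_k-1}$ and divide each side of the cube by $A$. Their composition is therefore an injective map
$$\Psi_i:M_{i+1}\to M_i,$$
whose image has distance at least $\eta r_i$ from $\partial M_i$. Let $H_i=\Psi_0\circ\dots\circ\Psi_{i-1}$. It consists of at most $pI$ folds, so for large $C_2$ all singular values of $DH_i$ lie in $[1/2,2]$.

For $x\in G$ define $x_I=(x,0)\in M_I$ and $x_i=\Psi_i(x_{i+1})$. Thus $x_0=H_i(x_i)$ for every $i$. Summing the displacements of the folds shows that the $G$-component of $x_i$ is within $d_i$-distance $B_0r_i$ of $x$, where $1\le B_0=O(1/\eta)$. We take $C_1$ large enough that $\mu\ge6B_0$, and that Claim 2.2(i) applies to every $\lambda^{(i)}/r_i$ with $\rho=3B_0$.

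For $x\in X$ we have $d_0(1_G,x)\le\mu R\le r_0$. So the $G$-component of $x_0$ lies within $2B_0r_0$ of $1_G$. Define $f(x)\in\mathbb R^{m+p}=\mathbb R^Q$ by applying $\log$ to this component, in $d_0$-orthonormal coordinates, and keeping the cube coordinates. By Claim 2.2(i), $|f(x)-f(y)|$ is within a factor $2$ of $\mathrm{dist}(x_0,y_0)$.

**Lemma 2.5.** *For all $x,y\in X$, $|f(x)-f(y)|\le4\mu\, d(x,y)$.*

*Proof.* The map $H_I$ is $2$-Lipschitz, and $\mathrm{dist}(x_I,y_I)=\mu\,d(x,y)$. ∎

### 2.4 Lower Bound Analysis

**Lemma 2.6.** *For all $x,y\in X$, $|f(x)-f(y)|=\Omega(\eta/A)\cdot d(x,y)$.*

*Proof.* Let $x\ne y$, and let $i$ be the first index with $d_i(x,y)>3B_0r_i$. It exists since $d_I(x,y)\ge\mu$, and it is positive since $d_0(x,y)\le r_0$.

Write $x^{-1}y=\exp\sum t_kE_k$. Claim 2.2(i) at level $i-1$ gives $\lambda_k^{(i-1)}|t_k|\le6B_0r_{i-1}$, and hence $|t_k|\le r_{i-1}^{\omega_k}$. By (1), $d(x,y)=O(Ar_i)$.

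On the other hand, $\mathrm{dist}(x_i,y_i)\ge B_0r_i$, and $x_i$ has distance at least $\eta r_i$ from $\partial M_i$. Claim 2.4 applied to $H_i$ gives $\mathrm{dist}(x_0,y_0)\ge\eta r_i/2$. ∎

The distortion of $f$ is $O(\mu A/\eta)=\log^{O(1)}R$. This proves Theorem 1.1, given the Folding Lemma.

### 2.5 Proof of Lemma 2.3

Throughout, $\eta\le\eta_0$ and $w\le\eta^{10}$. We first construct curves in a strip, then decide where their spirals go, and finally parametrize them.

#### 2.5.1 The spirals

Let $\Omega$ be a smooth centrally symmetric convex body that contains the unit disk and lies in $[-1,1]^2$. Denote its perimeter by $2\ell$.

- For part (a), take the square with its corners rounded at scale $\eta$. Then $\ell=4-O(\eta)$, and the boundary has curvature $O(1/\eta)$.
- For part (b), take the unit disk.

Let $e:\mathbb R\to\partial\Omega$ be the arclength parametrization with $e(0)=(1,0)$. It satisfies $e(s+\ell)=-e(s)$.

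Let $\psi:[0,\infty)\to[0,1]$ be smooth, supported in $[\eta,1-2\eta]$, equal to $1$ on $[2\eta,1-3\eta]$, and with $|\psi'|=O(1/\eta)$. Put $\Delta=2(1+2\eta)w$. The *spiral of amplitude* $\sigma\in[0,1]$ is
$$\gamma_\sigma(x)=x\,e(\sigma\vartheta(x)),\qquad \vartheta(x)=\frac\ell\Delta\int_{|x|}^\infty\psi^{2p},\qquad x\in\mathbb R .$$
It equals $(x,0)$ if $|x|\ge1-2\eta$ or $\sigma=0$. Its *excess length* is $L(\sigma)=\int(|\gamma_\sigma'|-1)$.

Suppose we are given points $t_z\in\mathbb R$ at mutual distances at least $2$, with amplitudes $\sigma_z$. Define
$$\gamma(x)=\begin{cases}(t_z,0)+\gamma_{\sigma_z}(x-t_z)&\text{if }|x-t_z|\le1,\\ (x,0)&\text{otherwise.}\end{cases}$$
Let $\nu$ be the unit normal of $\gamma$.

**Claim 2.7.** *We have $|\gamma'|\ge1$, and the curvature of $\gamma$ is at most $\kappa=O(\eta^{-2}w^{-1/(2p)})$. The map $(x,u)\mapsto\gamma(x)+u\nu(x)$ is injective on $\mathbb R\times[-w,w]$ and takes values in $\mathbb R\times[-1+\eta,1-\eta]$. Moreover,*
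$$L(\sigma)\le(1+O(\eta))\frac{\ell}{2w},\qquad L(1)\ge(1-O(\eta))\frac\ell{2w}.$$

*Proof.* Put $q=\sigma x\vartheta'$. Then
$$\gamma_\sigma'=e+qe',\qquad\gamma_\sigma''=(\sigma\vartheta'+q')e'+q\sigma\vartheta'e''.$$
Since $|\det(e,e')|\ge1$ and $|e|\le\sqrt2$, we get $|\gamma_\sigma'|\ge\max\{1,|q|/\sqrt2\}$. Also $|\gamma'_\sigma|=|q|+O(1)$ and $\int|x\vartheta'|=(1-O(\eta))\ell/\Delta$, which gives the bounds on $L$.

From the definition of $\vartheta$,
$$|\sigma\vartheta'|\le|q|/\eta,\qquad|\sigma x\vartheta''|=O\big(\eta^{-1}\Delta^{-1/(2p)}|q|^{1-1/(2p)}\big).$$
The curvature is at most $|\gamma_\sigma''|/|\gamma_\sigma'|^2$, so it obeys the stated bound. In particular $\kappa w/\eta=O(\eta^2)$.

Next we show that two points of $\gamma$ at distance less than $(1-\eta)\Delta$ are joined along $\gamma$ by an arc of length $O(w/\eta)$. Each spiral differs from the axis only inside a square of half-side $1-2\eta$ about its center. It therefore suffices to treat two points $\gamma_\sigma(x)$ and $\gamma_\sigma(x')$.

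The norm with unit ball $\Omega$ takes the value $|x|$ at $\gamma_\sigma(x)$, and it is dominated by the Euclidean norm. Hence $\big||x|-|x'|\big|<(1-\eta)\Delta$, and
$$|\sigma\vartheta(x)-\sigma\vartheta(x')|\le(1-\eta)\ell.\tag{2}$$
If $|x|,|x'|\le\eta$, the arc is a straight segment. Otherwise $|x|,|x'|\ge\eta/2$. The radial projections of the two points to $\partial\Omega$ then have parameters that differ by $O(w/\eta)$ modulo $2\ell$. If $x$ and $x'$ had opposite signs, (2) would make this difference at least $\eta\ell$, which is impossible. So they have the same sign, and $|\sigma\vartheta(x)-\sigma\vartheta(x')|=O(w/\eta)$. Since $\vartheta$ is monotone between them, the arc has length $O(w/\eta)$.

Finally, suppose that $\gamma(x)+u\nu(x)=\gamma(x')+u'\nu(x')$. Then $|\gamma(x)-\gamma(x')|\le2w<(1-\eta)\Delta$, so the arc between these points has length $O(w/\eta)$. Parametrize it by arclength. On the corresponding rectangle, the differential of our map is within $O(\kappa w/\eta)<1/2$ of a fixed rotation. Thus $(x,u)=(x',u')$. The statement about the range follows from $w\le\eta$. ∎

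#### 2.5.2 The centers

Write $g\cdot t=g\exp(tZ)$, and call $\{g\cdot t:t\in\mathbb R\}$ a *line*. Put $T=1/\eta$. We select points on each line, called *centers*, and give each center $z$ a *capacity* $c_z\in[0,1]$. For a center on the line of $g$, define $t_z$ by $z=g\cdot t_z$. The construction is a smooth relative of the marker arguments of topological dynamics [14].

**Claim 2.8.** *If $\delta\le\eta^{10}$, centers and capacities can be chosen with the following properties.*

1. *Centers on a line are at least $2$ apart. Every interval of length $T$ contains at least $T/2-O(1)$ centers of capacity $1$.*
2. *Locally in $g$, and up to centers of capacity $0$, the pairs $(t_z,c_z)$ with $|t_z|=O(T)$ are smooth functions of $g$. Their first and second derivatives are bounded in terms of $T$. Their derivatives along unit vectors $Y\perp Z$ are $O(T\sqrt\delta)$.*

*Proof.* Let $\rho=\delta^{-1/2}$. Take a maximal $\rho$-separated set in $(G,d_\lambda)$ and order it. By Claim 2.2, a ball of radius $10\rho$ contains $O(1)$ of its points.

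For each such point $a$, the map $(Y,t)\mapsto a\exp(Y)\exp(tZ)$, with $Y\perp Z$, gives coordinates on $B(a,10\rho)$. Its differential there is $I+O(\sqrt\delta)$. Let $\tau_a$ be the coordinate $t$. Then $Z\tau_a=1$, and $|Y\tau_a|=O(\sqrt\delta)$ for unit $Y\perp Z$.

Let $\chi_a(g)$ be a fixed smooth cutoff of $\log(a^{-1}g)/\rho$, equal to $1$ on $B(a,\rho)$ and supported in $B(a,3\rho)$. Its gradient is $O(\sqrt\delta)$. Both $\tau_a$ and $\chi_a$ have bounded second derivatives, as one sees by taking $\rho$ as the unit of length.

Let $\mathrm{tri}$ be the convolution of $\mathrm{dist}(\cdot,T\mathbb Z)$ with a fixed smooth probability density on $[-1,1]$. Let $S:\mathbb R\to[0,1]$ be smooth, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Define
$$h_a=T\chi_a-\mathrm{tri}(\tau_a)-10,\qquad c_a=S(h_a)\prod_{b<a}S(-h_b-6).$$
Outside the support of $\chi_b$ we have $S(h_b)=0$ and $S(-h_b-6)=1$, so these factors extend smoothly to $G$. The centers are the points $z\in\mathrm{supp}\,c_a$ with $\tau_a(z)\in2\mathbb Z$, for some $a$. Such a center has capacity $c_a(z)$.

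Centers on a line that come from the same $a$ are at least $2$ apart. If two centers come from $b<a$, then $h_b\ge0$ at the first, and $h_b\le-6$ at the second if it is defined there. As $h_b$ is $2$-Lipschitz along lines, they are at least $3$ apart.

Consider an interval of length $T$ on a line. Only $O(1)$ balls $B(b,4\rho)$ meet it, and each $T\chi_b$ varies by at most $1$ on it. So, outside a set of measure $O(1)$, all these $b$ satisfy $|h_b|>11$. At such a point some $h_a$ exceeds $11$, because some $\chi_a$ equals $1$. For the least such $a$ we have $c_a=1$ within distance $2$ along the line. The point is therefore within distance $1$ of a center of capacity $1$. This proves property 1.

Locally, $t_z=2j-\tau_a(g)$ for an integer $j$, and $c_z=c_a(g\cdot t_z)$. The derivative of $g\cdot t_z$ along a unit vector $Y\perp Z$ is
$$\mathrm{Ad}(\exp(-t_zZ))Y+(Yt_z)Z=Y+O(\sqrt\delta).$$
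The gradient of $c_a$ is $O(1)$, and $Yc_a=O(T\sqrt\delta)$. Property 2 follows by the chain rule. ∎

#### 2.5.3 The parametrization

Fix $g$ and consider the centers on its line. Let $K$ be the uniform probability density on $[-T/2,T/2]$, convolved with a fixed smooth probability density on $[-1,1]$. By Claim 2.8,
$$\sum_zK(t-t_z)=\tfrac12+O(\eta),\tag{3}$$
and the same holds for the sum over centers of capacity $1$.

We choose amplitudes $\sigma_z$, together with functions $k_z\ge0$ supported within $T-1$ of $t_z$, such that $\int k_z=L(\sigma_z)$.

*For part (a)*, take $\sigma_z=c_z$ and $k_z(t)=L(\sigma_z)K(t-t_z)$. By (3) and Claim 2.7,
$$1+\sum_zk_z=(1+O(\eta))A .$$

*For part (b)*, take
$$k_z(t)=(A-1)\frac{c_z^2K(t-t_z)}{\sum_{z'}c_{z'}^2K(t-t_{z'})},\qquad\text{so that}\qquad1+\sum_zk_z=A .$$
The denominator is at least $1/4$, so $\int k_z\le1/w\le L(1)$. For the disk,
$$L(\sigma)=\int\Big(\sqrt{1+\sigma^2x^2\vartheta'(x)^2}-1\Big)dx .$$
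Hence $\sqrt{L(\sigma)}$ is smooth on $[0,1]$ with positive derivative, including at $0$. Define $\sigma_z$ by $L(\sigma_z)=\int k_z$. The square root of $\int k_z$ is $c_z$ times a smooth positive function of the positions and capacities. So $\sigma_z$ depends smoothly on these data.

In both cases, let $\gamma$ be the curve with these centers and amplitudes. Put $v_z(x)=|\gamma_{\sigma_z}'(x-t_z)|-1\ge0$, and define $\xi(t)$ by
$$\int_t^{\xi(t)}|\gamma'|=\sum_z\int_{-\infty}^t(k_z-v_z).\tag{4}$$
Since $\int k_z=\int v_z$, only the centers within $T$ of $t$ contribute. Also
$$\int_{-\infty}^{t-T}v_z\le\int_{-\infty}^tk_z\le\int_{-\infty}^{t+T}v_z .$$
Together with $|\gamma'|=1+\sum_z v_z$, this gives $|\xi(t)-t|\le T$. Differentiating (4) shows that $\xi$ is increasing and that $\gamma\circ\xi$ has speed $1+\sum_zk_z$.

Define
$$(\alpha,\beta)(g,u)=\gamma(\xi(0))+u\,\nu(\xi(0)).$$
Then $|\alpha|\le2T$. The construction commutes with translation along the line, so
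$$\big(t+\alpha(g\cdot t,u),\ \beta(g\cdot t,u)\big)=\gamma(\xi(t))+u\,\nu(\xi(t)).$$
Thus $\Psi$ maps the strip over each line into the strip over the same line. By Claim 2.7 it is injective and has the required range.

Let $W(g)$ be the rotation whose columns are the unit tangent and normal of $\gamma$ at $\xi(0)$. The derivative of $\Psi$ along $\partial_u$ is the second column. Its derivative along $Z/A$ is the first column multiplied by
$$(1+O(\kappa|u|))\cdot\frac{1+\sum_zk_z(0)}A .$$
Along a unit vector $Y\perp Z$, its derivative is
$$\mathrm{Ad}(\exp(-\alpha Z))Y+(Y\alpha)Z+(Y\beta)\partial_u .$$
The first term is $Y+O(\delta T)$. It remains to bound $Y\alpha$ and $Y\beta$.

The quantities $\alpha,\beta,W$ are smooth functions of $u$ and of $O(T)$ pairs $(t_z,c_z)$. Centers of capacity $0$ do not affect them.

In case (a), the first derivatives of these functions are $w^{-O(1)}$. Indeed, this bound holds for the first derivatives of $\gamma_\sigma$ and $\gamma'_\sigma$ in $x$ and $\sigma$, and the left side of (4) has derivative at least $1$ in $\xi$. By Claim 2.8, $|Y\alpha|+|Y\beta|\le w^{-O(1)}\sqrt\delta\le\eta$ when $C_0$ is large. This proves (a).

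In case (b), $w$ and $T$ are fixed. The data range over compact sets, and the functions do not depend on $\delta$. Claim 2.8 therefore gives the bounds on first and second derivatives, and shows that $Y\alpha$, $Y\beta$ and $YW$ are $o(1)$. The derivative of $W$ along $Z/A$ is bounded by the curvature. This proves (b). ∎

## 3 Snowflake Results

In this section we prove Theorem 1.2.

### 3.1 Proof overview

Let $m_1$ be the number of basis vectors of weight $1$. Call these *horizontal* and the others *vertical*. The vertical ones span the Lie algebra of $N=[G,G]$. Put
$$V=\mathbb R^{m-m_1}\oplus\mathbb R^{p+1},\qquad\text{so that}\qquad\mathbb R^{m_1}\oplus V=\mathbb R^{Q+1}.$$
The argument differs from that of Section 2 in three ways.

- All parameters of the folds are constants. The extra coordinate pays for the volume they waste.
- We add rotated displacements instead of composing folds over all scales, so that errors decay. This gives a map into $V$ that separates the points of each coset of $N$.
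- We turn each summand so that it is nearly orthogonal to the horizontal derivative of the earlier ones. This use of orthogonality is due to Tao [22]. Here an explicit product of rotations takes the place of his iteration. Small helices, as in the snowflaking of a line [12], supply the horizontal growth.

### 3.2 The Vertical Directions

**Lemma 3.1.** *There are constants $q>1$ and $c,C>0$ with the following property. For every $R\ge1$ there are scales $r_i=q^{I-i}$, with $r_0\ge R$, and smooth maps $\phi_i:G\to V$, for $0\le i<I$, such that*
$$|\phi_i|\le Cr_i,\qquad|E_k\phi_i|\le Cr_i^{1-\omega_k},\qquad|E_jE_k\phi_i|\le Cr_i^{1-\omega_j-\omega_k}.\tag{5}$$
*Their sum $\Phi$ satisfies $|\Phi(gh)-\Phi(g)|\ge c\,d(1_G,h)$ for all $g\in G$ and all $h\in N$ with $1/2\le d(1_G,h)\le2R$.*

We first prepare a single scale. Let $w$ be a small constant, and let $A$ and $\kappa$ be as in Lemma 2.3(b). Until $w$ is fixed, constants in $O(\cdot)$ do not depend on it. Let $\mathbf e_k$, for $k>m_1$, be the standard basis of the first summand of $V$. For $h=\exp\sum t_kE_k\in N$ write $[h]_\lambda=\sum\lambda_kt_k\mathbf e_k$.

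Let $n_k\ge1$, for $k>m_1$, be integers with sum $p+1$. Put $\lambda'_k=A^{n_k}\lambda_k$ for vertical $k$, and $\lambda'_k=\lambda_k$ otherwise. Assume that all metrics between $\lambda$ and $\lambda'$ are $\delta$-flat.

**Claim 3.2.** *There is a constant $B_1$, independent of $w$, such that for small $\delta$ there are maps $P:G\to V$ and $W:G\to O(V)$ with the following properties. Put $B=8B_1+2$.*

1. *$|P|\le B_1$, and $W$ is $O(\kappa)$-Lipschitz for $d_{\lambda'}$.*
2. *For vertical $k$, $(E_k/\lambda'_k)P=W\mathbf e_k-A^{-n_k}\mathbf e_k+o(1)$.*
3. *If $h\in N$, $|[h]_\lambda|\le B$ and $|[h]_{\lambda'}|\ge w$, then $|[h]_\lambda+P(gh)-P(g)|\ge w/10$.*
4. *The first and second derivatives of $P$ and $W$ are bounded in terms of $w$.*

*Proof.* Compose $p+1$ folds from Lemma 2.3(b), of which $n_k$ are in direction $E_k$, each with its own cube coordinate. This gives an injective map
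$$\Psi:(G,d_{\lambda'})\times[-w,w]^{p+1}\to(G,d_\lambda)\times[-1,1]^{p+1}.$$
Since $\kappa w$ is small, $\Psi$ and its partial compositions have singular values in $[1/2,2]$. Write $\Psi(g,0)=(gh_g,u_g)$, where $h_g\in N$, and put $P(g)=[h_g]_\lambda+u_g$.

On the input $(g,0)$, every fold is evaluated with its own cube coordinate equal to $0$. Hence $D\Psi(g,0)=W(g)+o(1)$, where $W(g)$ is the product of the rotations of the folds at the intermediate points. This product fixes the horizontal coordinates, so we regard it as an element of $O(V)$. Properties 1 and 4 follow from Lemma 2.3(b), Claim 2.2(i) and the chain rule.

By Claim 2.2(i), the derivative of $\Psi(g,0)$ along $E_k/\lambda_k'$ also equals $A^{-n_k}\mathbf e_k+(E_k/\lambda'_k)P+o(1)$. This gives property 2.

For property 3, Claim 2.2(i) gives $d_{\lambda'}(g,gh)\ge w/2$. By Claim 2.4, the points $\Psi(g,0)$ and $\Psi(gh,0)$ are at least $w/4$ apart. In the logarithmic chart at $g$, their difference is $[h]_\lambda+P(gh)-P(g)+o(1)$. ∎

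*Proof of Lemma 3.1.* Put $q=A^{1+1/p}$. As $w\to0$,
$$\kappa w\to0\qquad\text{and}\qquad\frac\kappa{qw}=O(w^{1/(2p)})\to0.\tag{6}$$
The second limit is what the extra dimension buys.

Let $k_0,k_1,\dots$ be a sequence of period $p$ that takes each value $k$ exactly $\omega_k-1$ times per period. Start from $\lambda_k^{(0)}=\mu r_0^{1-\omega_k}$. Pass from $\lambda^{(i)}$ to $\lambda^{(i+1)}$ using $n_k=\omega_k-1$ for $k\ne k_i$, and $n_{k_i}=\omega_{k_i}$.

Over one period, $\lambda_k$ is multiplied by $A^{(p+1)(\omega_k-1)}=q^{p(\omega_k-1)}$. So $\lambda_k^{(i)}$ is always within a factor $A^{O(1)}$ of $\mu r_i^{1-\omega_k}$. By Claim 2.2(ii), once $w$ is chosen we can make every $o(1)$ term as small as we wish by taking $\mu$ to be a large constant. We choose $w$ first, then $\mu$, and finally $I$ in terms of $R$.

Apply Claim 3.2 to $\lambda^{(i)}/r_i$. Call the resulting rotations $W_i$, and let $P_i$ be $r_i$ times the resulting map $P$. Define
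$$O_i=W_0W_1\cdots W_{i-1},\qquad\phi_i=O_iP_i,\qquad\Phi_i=\sum_{j<i}\phi_j .$$
Write $d_i$ and $[h]_i$ for the metric and coordinates of $\lambda^{(i)}$. Summing a geometric series shows that $O_i$ is $O(\kappa/(qr_i))$-Lipschitz for $d_i$.

*The derivative of $\Phi_i$.* For vertical $k$, let $\mathcal E_i=(E_k/\lambda_k^{(i)})\Phi_i-O_i\mathbf e_k$. Property 2 gives
$$\mathcal E_{i+1}=A^{-n_k}\Big(\mathcal E_i+\big((E_k/\lambda_k^{(i)})O_i\big)P_i\Big)+o(1).$$
Thus $|\mathcal E_0|=1$ and $|\mathcal E_{i+1}|\le(|\mathcal E_i|+O(\kappa/q))/A+o(1)$. Since $q\le A^2$, we get $|\mathcal E_i|=O(\kappa/q)$ for $i\ge2$. Integrating along $t\mapsto g\exp(t\log h)$ gives, for $h\in N$ and $i\ge2$,
$$\Phi_i(gh)-\Phi_i(g)=O_i(g)[h]_i+O\Big(\frac\kappa q\,|[h]_i|\Big(1+\frac{|[h]_i|}{r_i}\Big)\Big).\tag{7}$$

*Separation.* Let $1/2\le d(1_G,h)\le2R$. The ratio $|[h]_i|/r_i$ increases with $i$. For large $\mu$ it exceeds $B$ at $i=I$, and for large $I$ it is at most $B$ at $i=2$. Let $i$ be the last index at which it is at most $B$. By (1), $d(1_G,h)=O(r_i)$. The summands $\phi_j$ with $j>i$ contribute at most $4B_1r_{i+1}$ to $\Phi(gh)-\Phi(g)$.

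Suppose first that $|[h]_{i+1}|\ge wr_i$. By (7) and the Lipschitz bound on $O_i$,
$$\Phi_{i+1}(gh)-\Phi_{i+1}(g)=O_i(g)\big([h]_i+P_i(gh)-P_i(g)\big)+O(\kappa r_i/q).$$
Property 3 and (6) give $|\Phi(gh)-\Phi(g)|\ge wr_i/20\ge r_{i+1}$.

Otherwise $Br_{i+1}<|[h]_{i+1}|<wr_i$. The relative error in (7) at level $i+1$ is then $O(\kappa/q+\kappa w)\le1/2$. Hence
$$|\Phi(gh)-\Phi(g)|\ge(B/2-4B_1)r_{i+1}=r_{i+1}.$$
In both cases the increment is $\Omega(d(1_G,h)/q)$.

*Derivative bounds.* The parameters $w$ and $\mu$ are now fixed. By property 4, $P_i$ and $r_iW_i$ satisfy the bounds (5). The matrices $W_j$ are orthogonal and the scales are geometric, so the product rule gives the same bounds for $r_iO_i$, and then for $\phi_i$. ∎

### 3.3 The Embedding

Fix $R$, and take the maps of Lemma 3.1. We use large constants $b,K_1,K_2$, chosen in this order, and then take $\varepsilon$ small. None of these choices depends on $R$. Constants in $O(\cdot)$ are independent of them.

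Choose $J$ with $b^J>r_0$, and put $\rho_l=b^{J-l}$ for $0\le l\le J+1$. For $l\le J$, let $\psi_l$ be the sum of the $\phi_i$ with $\rho_l\le r_i<b\rho_l$. Then $\sum_l\psi_l=\Phi$, and $\psi_l$ satisfies (5) at scale $\rho_l$ with a constant $C_b$. We take $K_1$ much larger than $C_b$.

Define $\theta>0$, $M$ and $M_l$ by
$$\sqrt{1+\theta^2}=b^{m_1\varepsilon},\qquad M=K_1/\theta,\qquad M_l=M\rho_l^{-\varepsilon}.$$
Then $\theta^2\ge\varepsilon$, so $M\le K_1/\sqrt\varepsilon$.

Let $k(l)$ run cyclically through $1,\dots,m_1$. Put $\Lambda_0=M_0I$, and obtain the diagonal matrix $\Lambda_{l+1}$ from $\Lambda_l$ by multiplying entry $k(l)$ by $\sqrt{1+\theta^2}$. Then $\Lambda_l=M_l(I+O(\theta^2))$.

Let $\pi:G\to G/N=\mathbb R^{m_1}$ be the projection, and write $\nabla=(E_1,\dots,E_{m_1})$. Let $\mathrm{cir}(t)=(\cos t,\sin t,0,\dots,0)\in V$. With $k=k(l)$, define
$$\zeta_l=\rho_l^{-\varepsilon}\psi_l+\theta\,(\Lambda_l)_{kk}\,\rho_l\,\mathrm{cir}(\pi_k/\rho_l),\qquad S_l=(\nabla\zeta_l)\Lambda_l^{-1}:\mathbb R^{m_1}\to V .$$
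Starting from $F_0=\Lambda_0\pi$ and $U_0=I$, define maps $F_l$ into $\mathbb R^{m_1}\oplus V$ and rotations $U_l$ by
$$F_{l+1}=F_l+U_l\zeta_l,\qquad U_{l+1}=U_l\exp\begin{pmatrix}0&-S_l^{\mathsf T}\\S_l&0\end{pmatrix}.$$
The embedding is $F=F_{J+1}$.

The definitions give
$$|\zeta_l|\le3K_1\rho_l^{1-\varepsilon},\qquad S_l=\theta\,\mathrm{cir}'(\pi_k/\rho_l)\,\mathbf e_k^{\mathsf T}+O(\theta C_b/K_1),\qquad|E_jS_l|=O(\theta\rho_l^{-\omega_j}),$$
where $\mathbf e_k$ is now a horizontal basis vector. Summing over the earlier scales, we obtain
$$|U_{l+1}-U_l|=O(\theta),\qquad|E_jU_l|=O(\theta\rho_l^{-\omega_j}/b).\tag{8}$$
Below, $\Lambda_l$ is viewed as a map from $\mathbb R^{m_1}$ into $\mathbb R^{m_1}\oplus V$.

**Claim 3.3.** *For all $l$, $|\nabla F_l-U_l\Lambda_l|\le M_l/100$.*

*Proof.* The difference vanishes for $l=0$. We have
$$\nabla F_{l+1}-\nabla F_l=U_lS_l\Lambda_l+(\nabla U_l)\zeta_l ,$$
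and by (8) the last term is $O(\theta^2M_l/b)$.

On $\mathbb R^{m_1}$, the exponential in the definition of $U_{l+1}$ equals
$$I+S_l-\tfrac12S_l^{\mathsf T}S_l+O(\theta^3)=I+S_l-\tfrac12\theta^2\mathbf e_k\mathbf e_k^{\mathsf T}+O(\theta^3+\theta^2C_b/K_1).$$
Also $\Lambda_{l+1}=(I+\frac12\theta^2\mathbf e_k\mathbf e_k^{\mathsf T}+O(\theta^4))\Lambda_l$. The two quadratic terms cancel, so
$$U_{l+1}\Lambda_{l+1}-U_l\Lambda_l=U_lS_l\Lambda_l+O\big(\theta^2M_l(\theta+C_b/K_1)\big).$$
The difference in the claim therefore changes by $O(\theta^2M_l)(1/b+C_b/K_1+\theta)$ at step $l$. Finally,
$$\sum_{j<l}\theta^2M_j\le\frac{\theta^2M_l}{b^\varepsilon-1}=O(M_l).$$
The claim follows for large $b$ and $K_1$ and small $\varepsilon$. ∎

### 3.4 Distortion Analysis

Let $g,g'\in G$, with $s=d(g,g')\in[1,R]$. Put $y=\pi(g')-\pi(g)$, regarded as a horizontal vector. Write $g'=gh\exp(y)$ with $h\in N$. Then
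$$|y|\le s,\qquad d(1_G,h)\le2s,\qquad|y|+d(1_G,h)\ge s.\tag{9}$$
For a function $f$ on $G$, write $\Delta f=f(gh)-f(g)$. We use $C'$ for constants that may depend on $b,K_1,K_2$, but not on $\varepsilon$ or $R$.

**Lemma 3.4.** *There is a rotation $U$ such that*
$$\Big|s^\varepsilon\big(F(g')-F(g)\big)-U\big(My\oplus\Delta\Phi\big)\Big|\le\frac{M|y|}5+\Big(O\big(K_1/\sqrt{K_2}\big)+C'\theta\Big)s .$$

*Proof.* Let $l_*$ be the first index $l\le J$ with $\rho_l\le s/K_2$, or $J+1$ if there is none. Then $s/C'\le\rho_{l_*}\le s$. Put $U=U_{l_*}(g)$.

*Small scales.* The terms with $l\ge l_*$ contribute $O(K_1s/\sqrt{K_2})$, both to $s^\varepsilon(F(g')-F(g))$ and to $\Delta\Phi$. It remains to study $F_{l_*}$.

Join $g$ to $gh$ by the path $g\exp(t\log h)$, and $gh$ to $g'$ by the path $gh\exp(ty)$. By (1), the $k$-th coordinate of $\log h$ is $O(s^{\omega_k})$, and only weights $\omega_k\ge2$ occur. By (8), $U_{l_*}$ stays within $C'\theta$ of $U$ on both paths. By (5) and (8), for $l<l_*$,
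$$|\Delta\psi_l|\le C's^2/\rho_l,\qquad|\Delta U_l|\le C'\theta s^2/\rho_l^2 .$$

*The horizontal path.* For small $\varepsilon$, Claim 3.3 gives
$$\big|s^\varepsilon\big(F_{l_*}(g')-F_{l_*}(gh)\big)-MUy\big|\le M|y|/5 .$$

*The vertical path.* Here $\pi$ is constant, so
$$\Delta F_{l_*}=\sum_{l<l_*}\Big(\rho_l^{-\varepsilon}U_l(g)\,\Delta\psi_l+(\Delta U_l)\,\zeta_l(gh)\Big).$$
By (8) and $\varepsilon\le\theta$, we have $|(s/\rho_l)^\varepsilon U_l(g)-U|\le C'\theta(l_*-l)$. Since $s/\rho_l\le C'b^{-(l_*-l)}$, the errors are summable, and
$$\Big|s^\varepsilon\Delta F_{l_*}-U\sum_{l<l_*}\Delta\psi_l\Big|\le C'\theta s .$$
Adding the three estimates proves the lemma. ∎

*Proof of Theorem 1.2.* Assume $\varepsilon$ is small enough that $M\ge1$. By (9), either $|y|\ge s/2$ or $d(1_G,h)\ge s/2$. Lemma 3.1 therefore gives $M|y|+|\Delta\Phi|=\Omega(s)$. The vectors $My$ and $\Delta\Phi$ are orthogonal, so
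$$|My\oplus\Delta\Phi|-\frac{M|y|}5\ge\frac{M|y|+|\Delta\Phi|}2=\Omega(s).$$
Choose $K_2$ large and then $\varepsilon$ small. Lemma 3.4 now gives $|F(g')-F(g)|=\Omega(s^{1-\varepsilon})$.

The estimates in its proof also give $|\Delta\Phi|\le C's$, and hence $|F(g')-F(g)|\le C'Ms^{1-\varepsilon}$. Since $M\le K_1/\sqrt\varepsilon$, this proves the theorem for bounded $X$, with constants independent of the diameter. A $1$-separated set is countable, so the unbounded case follows by a diagonal argument.

In a Carnot group, the Carnot–Carathéodory metric is comparable to $d$ at distances at least $1$, and it is scaled by dilations. Every finite subset has a $1$-separated dilate, so every finite subset embeds with the stated bound. A diagonal argument gives an embedding of a countable dense subset, which extends by continuity. ∎

## 4 Conclusion

For groups of polynomial growth, the volume bound gives the exact dimension at which polylogarithmic distortion becomes possible, and one more dimension is as good as Hilbert space up to a constant factor. We have not determined the exponent in Theorem 1.1. In particular, we do not know whether Heisenberg balls in $\mathbb R^4$ require more than $O(\sqrt{\log n})$ distortion.

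It would also be interesting to know how far the group structure can be relaxed. Suppose that every ball of radius $tr$ in a metric space is covered by $O(t^D)$ balls of radius $r$, and that its Nagata dimension is less than $D/2$. Do its $n$-point subsets embed into $\mathbb R^D$ with polylogarithmic distortion?

## References

[1] I. Abraham, Y. Bartal, and O. Neiman. Embedding metric spaces in their intrinsic dimension. In *SODA*, 2008.

[2] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

[3] T. Austin, A. Naor, and R. Tessera. Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.*, 7:497–522, 2013.

[4] H. Bass. The degree of polynomial growth of finitely generated nilpotent groups. *Proc. London Math. Soc.*, 25:603–614, 1972.

[5] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52:46–52, 1985.

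[6] G. David and T. Toro. Reifenberg flat metric spaces, snowballs, and embeddings. *Math. Ann.*, 315:641–710, 1999.

[7] M. Gromov. Almost flat manifolds. *J. Differential Geom.*, 13:231–241, 1978.

[8] M. Gromov. Groups of polynomial growth and expanding maps. *Publ. Math. IHÉS*, 53:53–78, 1981.

[9] Y. Guivarc'h. Croissance polynomiale et périodes des fonctions harmoniques. *Bull. Soc. Math. France*, 101:333–379, 1973.

[10] F. Illingworth, S. Norin, and R. Steiner. Disproof of the tree product conjecture via the Heisenberg group. arXiv:2607.03041, 2026.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[12] J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*. Academic Press, 1981.

[13] N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indag. Math.*, 17, 1955.

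[14] E. Lindenstrauss. Mean dimension, small entropy factors and an embedding theorem. *Publ. Math. IHÉS*, 89:227–262, 1999.

[15] A. I. Malcev. On a class of homogeneous spaces. *Izv. Akad. Nauk SSSR Ser. Mat.*, 13:9–32, 1949.

[16] A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.*, 28:1123–1142, 2012.

[17] A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

[18] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[19] S.-Y. Ryoo. Embedding snowflakes of Carnot groups into bounded dimensional Euclidean spaces with optimal distortion. arXiv:2004.07441, 2020.

[20] S.-Y. Ryoo. Vertical versus horizontal inequalities on simply connected nilpotent Lie groups and groups of polynomial growth. arXiv:2207.11305, 2022.

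[21] S. Semmes. On the nonexistence of bilipschitz parameterizations and geometric problems about $A_\infty$-weights. *Rev. Mat. Iberoam.*, 12:337–410, 1996.

[22] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.*, 37:1–44, 2021.

[23] V. I. Trofimov. Graphs with polynomial growth. *Math. USSR-Sb.*, 51:405–417, 1985.
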